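# The Exact Threshold for Recovering the Mahalanobis Geometry of a Hidden Manifold from High Dimensional Noisy Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reversible diffusion on an unknown closed Riemannian manifold is observed through an unknown nonlinear embedding in $\mathbb R^p$, at $n$ equally spaced times and in white Gaussian noise. Its intrinsic geometry is given by the local Mahalanobis distance (MD). We determine when this geometry can be recovered as $p/n\to\beta$, with the noise level and the sampling interval fixed. For a generic embedding there is an explicit threshold $\beta_*$. If $\beta<\beta_*$, one estimator, which knows neither the dimension nor the true neighbors, consistently recovers the latent space and all geodesic distances. If $\beta>\beta_*$, the data and pure noise are mutually contiguous. Recovery takes polynomial time below a second explicit threshold $\beta_{\rm sp}$, which is sharp for low-degree polynomials and equals $\beta_*$ at all sufficiently high noise levels. Both thresholds lie strictly beyond the point at which the sample covariance loses every spike.

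## 1. INTRODUCTION

Manifold learning algorithms such as ISOMAP [31] and diffusion maps [4] are only as meaningful as the distances supplied to them. When a dynamical system is seen through nonlinear sensors, Euclidean distances describe the sensors as much as the system. Singer and Coifman [29] showed that the local Mahalanobis distance (MD), built from the covariance of short-time increments, removes this distortion. Their observation is the basis of empirical intrinsic geometry [30, 22].

Gavish, Talmon, Su and Wu [13] asked what becomes of this program when the ambient dimension $p$ is comparable to the sample size $n$ and every coordinate carries noise of level $\sigma$. In this regime the sample eigenvectors are inconsistent, and spikes below $\sigma^2\sqrt{p/n}$ disappear into the bulk [1, 27]. They derived the optimal shrinker for the precision matrix and computed its limiting loss, which is positive. Their extension to manifolds assumes that the true neighbors are known and that $\sigma$ vanishes with the bandwidth. They point out that a fixed $\sigma$ limits the accuracy with which their approach can recover the geodesic distance and the latent space.

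In this paper we find the limit of the problem itself, in the dynamical setting that motivates [13]. We observe a single trajectory, keep $\sigma$ fixed, and assume no knowledge of the neighbors. For a generic embedding, there is no regime of limited accuracy. Up to an exact value of $p/n$ the whole geometry is consistently recoverable, and beyond it not even the dimension is.

The mechanism can be described informally in three steps. First, temporal correlation reveals one direction that is slightly correlated with the signal, even when the sample covariance has no outlier. Second, lagged covariances spread this correlation to every signal direction, however weak. Third, projecting on the resulting vectors distorts the manifold badly, but it still embeds it, and MD does not depend on the embedding. Thus the signal subspace never has to be estimated consistently.

Earlier work treats parts of this problem. McErlean and Wu [23] estimate the diffusion matrix on an unknown manifold from noiseless samples with a vanishing sampling interval. Noiseless low-frequency data on a known domain are studied in [15, 25]. Fixed noise is treated in [14, 11], where the target is the embedded set, and in [12] for hidden Markov models of fixed dimension. Kernel spectra under high dimensional noise are analyzed in [6]. Temporal dependence is exploited for linear factors in [19, 21] and for clustering in [16]. To our knowledge, neither consistent recovery of the intrinsic metric at fixed noise with $p\asymp n$, nor a threshold for it, was known.

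Our tools come from low-rank matrix estimation. The formula for $\beta_*$ is a Markov analogue of the formula for independent rows [24], and we derive it from a theorem of Chen, Mourrat and Xia [3]. Contiguity up to the reconstruction threshold was proved for the rank-one Wigner model in [10]. Our spectral method is of the linearized message passing type used in [2, 7, 32], and our analysis follows the strategy of [2]. Operators resembling the one that defines $\beta_{\rm sp}$ appear for multi-index models [17]. That dependence between factors can make a second spike recoverable along with the first was observed in [5].

## 2. PROBLEM SETUP

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the operator norm. Constants $c,C>0$ may depend on the model and on $\beta$. "With high probability" (w.h.p.) means with probability tending to one.

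### 2.1. Manifold model

Let $(N,g)$ be a closed, connected, smooth Riemannian manifold of dimension $d\ge1$, with geodesic distance $d_g$. Let $\pi$ be a probability measure on $N$ with smooth positive density $\varpi$. The hidden state $\theta(t)$ is the stationary diffusion with generator
$$\mathcal L=\tfrac12\Delta_g+\tfrac12\,g(\nabla\log\varpi,\nabla\,\cdot\,).$$
Fix $\tau>0$ and put $\theta_i=\theta(i\tau)$. The operator $P=e^{\tau\mathcal L}$ is self-adjoint and positive definite on $L^2(\pi)$, and it has a spectral gap.

**Assumption 1 (Observations).** The map $F:N\to\mathbb R^K$ is a smooth embedding with $\int F\,d\pi=0$ whose image spans $\mathbb R^K$. The matrix $U\in\mathbb R^{p\times K}$ has orthonormal columns. We observe
$$y_i=UF(\theta_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i\sim\mathcal N(0,I_p)$ are independent of each other and of $\theta$.

**Assumption 2 (Asymptotics).** As $n\to\infty$, $p/n\to\beta\in(0,\infty)$, while $N,g,\pi,F,\sigma,\tau$ are fixed.

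These two assumptions hold throughout. As in [13, Section 5], the manifold spans a subspace of fixed dimension $K$. Only $\sigma$ and $\tau$ are known. Define the lagged covariances
$$C_h=\sigma^{-2}\,\mathbb E\,F(\theta_0)F(\theta_h)^\top,\qquad h\in\mathbb Z.$$
They are symmetric and positive definite, satisfy $C_{-h}=C_h$, and decay exponentially.

**Assumption 3 (Irreducibility).** No subspace of $\mathbb R^K$ other than $0$ and $\mathbb R^K$ is invariant under all the $C_h$.

Lemma 2 shows that Assumption 3 holds for an open and dense set of embeddings. It excludes, for example, two independent systems recorded by separate sensors.

### 2.2. Mahalanobis distance

For an embedding $\phi$ of $N$ in a Euclidean space, the local covariance of $\phi(\theta(t))$ per unit time is
$$\Gamma=\mathcal L(\phi\phi^\top)-\phi(\mathcal L\phi)^\top-(\mathcal L\phi)\phi^\top=d\phi\;g^{-1}\,d\phi^\top. \tag{1}$$
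For a tangent vector $v=d\phi(u)$ we have $v^\top\Gamma^\dagger v=g(u,u)$. Hence the geodesic distance generated by the local MD is $d_g$, whatever $\phi$ is [29].

**Definition 1.** An estimator outputs an integer $\hat d$, a finite metric space $(\widehat N,\hat\rho)$ and a map $\hat\iota:\mathbb R^p\to\widehat N$. It *recovers the geometry* if, for every sequence of matrices $U$, w.h.p. $\hat d=d$ and
$$d_{GH}\big((\widehat N,\hat\rho),(N,d_g)\big)+\sup_{\theta,\theta'\in N}\Big|\hat\rho\big(\hat\iota(UF(\theta)),\hat\iota(UF(\theta'))\big)-d_g(\theta,\theta')\Big|\le\frac{C}{\log\log n},$$
where $d_{GH}$ is the Gromov–Hausdorff distance.

### 2.3. The two thresholds

Put $X_i=F(\theta_i)/\sigma$. For a $K\times K$ matrix $R\succeq0$, consider the low dimensional observations $Z_i=R^{1/2}X_i+\eta_i$, with independent $\eta_i\sim\mathcal N(0,I_K)$. Define
$$D_n(R)=\tfrac1n\,\mathrm{KL}\big(\mathrm{law}(Z_1,\dots,Z_n)\,\big\|\,\mathcal N(0,I_{nK})\big),\qquad D(R)=\lim_{n\to\infty}D_n(R).$$
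The limit exists by Lemma 3. Also define
$$J(Q)=-\tfrac12\big(\operatorname{tr}Q+\log\det(I-Q)\big),\qquad \mathcal T(R)=\sum_{h\in\mathbb Z}C_hRC_h.$$

**Definition 2.** The *information threshold* and the *spectral threshold* are
$$\beta_*=\sup_{0\preceq Q\prec I,\ Q\ne0}\frac{D(Q)}{J(Q)},\qquad\qquad \beta_{\rm sp}=\lambda_{\max}(\mathcal T)=\Big\|\sum_{h\in\mathbb Z}C_h\otimes C_h\Big\|.$$

Let $Y$ be the $p\times n$ data matrix. Let $\mathbb P$ be its law when $U$ is Haar distributed, and let $\mathbb P_0$ be the law of the noise alone. We can now state the main result.

**Theorem 1.**

(a) *There is an estimator, using only $Y,\sigma,\tau$, that recovers the geometry of every model satisfying Assumption 3 and $\beta<\beta_*$.*

(b) *There is a polynomial-time estimator, using only $Y,\sigma,\tau$, that recovers the geometry of every model satisfying Assumption 3 and $\beta<\beta_{\rm sp}$.*

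(c) *If $\beta>\beta_*$, then $\mathbb P$ and $\mathbb P_0$ are mutually contiguous.*

(d) *If $\beta>\beta_{\rm sp}$, then $|\mathbb E_{\mathbb P}f_n|=O\big((\mathbb E_{\mathbb P_0}f_n^2)^{1/2}\big)$ for every sequence of polynomials $f_n(Y)$ of degree $o(n)$.*

(e) *We have $\|C_0\|^2<\beta_{\rm sp}\le\beta_*<\infty$. For fixed $N,g,\pi,F,\tau$, there is $\sigma_0$ such that $\beta_*=\beta_{\rm sp}$ for all $\sigma\ge\sigma_0$.*

By (c), an estimator that is consistent at a model with $\beta>\beta_*$ converges to the same manifold when it is given pure noise. It therefore fails at every other such model with a non-isometric latent space. By (e), every $(N,g)$ occurs in such a model, since we may scale $F$ down.

For comparison, let $\ell_1\ge\dots\ge\ell_K$ be the eigenvalues of $C_0$. The shrinker of [13] keeps all $K$ spikes only when $\beta<\ell_K^2$, and keeps none when $\beta>\ell_1^2$. Theorem 1 gives full recovery beyond $\ell_1^2$, however small $\ell_K$ is.

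Part (e) is proved in Section 3, parts (c) and (d) in Section 4, and parts (a) and (b) in Sections 5 and 6. Dividing $Y$ and $F$ by $\sigma$, we take $\sigma=1$ unless stated otherwise. Then $Y=UX^\top+\xi$, where $X\in\mathbb R^{n\times K}$ has rows $X_i^\top$. We put $b=\max|F|$.

## 3. PROPERTIES OF THE THRESHOLDS

### 3.1. Mixing and irreducibility

The transition density of $P$ with respect to $\pi$ is continuous and positive, so it lies in $[\kappa^{-1},\kappa]$ for some $\kappa>1$. A *tilt* of the chain is the law of $(\theta_1,\dots,\theta_n)$ reweighted by $\exp\sum_iu_i(\theta_i)$, with bounded functions $u_i$.

**Lemma 1.** *There are $C$ and $\gamma<1$ such that, under every tilt, the joint cumulant of two or three variables $f_a(\theta_{i_a})$ is at most $C\gamma^{\max_a i_a-\min_a i_a}\prod_a\|f_a\|_\infty$ in absolute value. The same holds for the chain formed by two independent copies.*

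*Proof.* A tilt is a Markov chain whose $i$-th transition from $x$ is proportional to $P(x,dy)\,v_i(y)$, for a positive function $v_i$. This transition dominates $\kappa^{-2}$ times a probability measure that does not depend on $x$. So a function of the times $\le i$ and a function of the times $\ge j$ have covariance at most $2(1-\kappa^{-2})^{j-i}$ times the product of their sup norms. A third cumulant is the mean of a product of three centered variables. Splitting the product at the larger time gap makes it such a covariance. For two copies, replace $\kappa$ by $\kappa^2$. ∎

**Lemma 2.** *The operator $\mathcal T$ has a top eigenvector $Q_*\succeq0$, and $Q_*\succ0$ under Assumption 3. For fixed $N,g,\pi,\tau,K$, Assumption 3 holds for an open and dense set of the embeddings in Assumption 1, in the $C^\infty$ topology.*

*Proof.* If $R=\sum_is_iu_iv_i^\top$ is a singular value decomposition, then
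$$\langle R,\mathcal TR\rangle=\sum_{h,i,j}s_is_j\,(u_i^\top C_hu_j)(v_i^\top C_hv_j).$$
This is at most the average of the values of the same quadratic form at $\sum s_iu_iu_i^\top$ and $\sum s_iv_iv_i^\top$. Both matrices have norm $|R|$, so the Rayleigh quotient is maximized at some $Q_*\succeq0$. If $Q_*v=0$, then $\sum_h(C_hv)^\top Q_*(C_hv)=0$. Thus $\ker Q_*$ is invariant under every $C_h$, and Assumption 3 forces it to be zero.

Assumption 3 says that every symmetric matrix commuting with all the $C_h$ is scalar. Equivalently, for some finite $H$, the linear map $A\mapsto(AC_h-C_hA)_{0\le h\le H}$ on symmetric matrices has a nonzero minor of order $K(K+1)/2-1$. This is an open condition.

For density, let $\varphi$ be a vector of $K$ nonconstant orthonormal eigenfunctions of $\mathcal L$ with distinct eigenvalues. Put $F'=AO\varphi$, where $A$ is diagonal with distinct positive entries and $O$ is a generic rotation. For $F'$, the matrix $C_0$ equals $A^2$ and $C_1$ has no zero entry, so one of the minors is nonzero. Along $(1-t)F+tF'$ that minor is a nonzero polynomial in $t$. Hence it is nonzero for all small $t>0$. ∎

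### 3.2. The low dimensional divergence

**Lemma 3.** *The limit $D$ exists and is convex and $C^1$ on the positive semidefinite cone, with $\nabla D\succeq0$. For $|R|\le1$,*
$$\big|D(R)-\tfrac14\langle R,\mathcal TR\rangle\big|\le C|R|^3. \tag{2}$$

*Proof.* The reference measure is a product, so $nD_n$ is superadditive. Also $D_n(R)\le\frac12\operatorname{tr}(RC_0)$. Hence the limit exists.

Put $m_i=\mathbb E[X_i\mid Z]$ and $\Sigma_{ij}=\operatorname{Cov}(X_i,X_j\mid Z)$. The standard derivative formulas for Gaussian channels [3, Section 2] give, for symmetric $A$,
$$\nabla D_n=\frac1{2n}\sum_i\mathbb E\,m_im_i^\top,\qquad \nabla^2D_n[A,A]=\frac1{2n}\sum_{i,j}\mathbb E\operatorname{tr}(A\Sigma_{ij}A\Sigma_{ij}^\top)\ge0.$$
The posterior law of the chain is the tilt with $u_j=\langle Z_j,R^{1/2}F\rangle-\frac12F^\top RF$. By Lemma 1, the Hessians are bounded uniformly in $n$ and $R$. The Arzelà–Ascoli theorem now gives the first assertion.

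For the lower bound in (2), let $\Sigma$ be the covariance matrix of $(R^{1/2}X_i)_{i\le n}$. Gaussian laws maximize entropy at a given covariance, so
$$nD_n(R)\ge\tfrac12\big(\operatorname{tr}\Sigma-\log\det(I+\Sigma)\big)\ge\tfrac14\operatorname{tr}\Sigma^2-\tfrac16\operatorname{tr}\Sigma^3.$$
Here $\|\Sigma\|\le C|R|$ and $n^{-1}\operatorname{tr}\Sigma^2\to\langle R,\mathcal TR\rangle$.

For the upper bound, let $m_i(t)$ be the mean of $X_i$ under the tilt $(tu_j)$. Then $m_i(0)=0$ and $m_i'(0)=\sum_jC_{i-j}R^{1/2}Z_j+O(|R|)$. The second derivative is a sum of third cumulants, and $\|u_j\|_\infty\le C|R|^{1/2}(1+|Z_j|)$. By Lemma 1, $m_i=m_i(1)$ is within $O(|R|)$ in $L^2$ of a linear function of $Z$. Let $l_i$ be the best linear predictor of $X_i$ from $Z$, which is also the best linear predictor of $m_i$. Since $\operatorname{Cov}(Z)\succeq I$, orthogonality gives
$$\mathbb E\,m_im_i^\top=\mathbb E\,l_il_i^\top+O(|R|^2)\preceq\mathcal T(R)+C|R|^2I.$$
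Integrating $\nabla D_n$ along the segment from $0$ to $R$ completes the proof. ∎

*Proof of Theorem 1(e).* If $e$ is a unit top eigenvector of $C_0$, testing $\mathcal T$ on $ee^\top$ gives $\beta_{\rm sp}\ge\sum_h(e^\top C_he)^2>\|C_0\|^2$. Expanding the logarithm gives
$$J(Q)\ge\tfrac14|Q|^2+\tfrac1{6\sqrt K}|Q|^3. \tag{3}$$
With (2), this shows that $\beta_*<\infty$. Also $D(tQ_*)/J(tQ_*)\to\beta_{\rm sp}$ as $t\to0$, so $\beta_*\ge\beta_{\rm sp}$.

Finally, let $D^{(1)}$ and $\beta^{(1)}$ denote $D$ and $\beta_{\rm sp}$ at $\sigma=1$. At level $\sigma$ we have $\beta_{\rm sp}=\sigma^{-4}\beta^{(1)}$. For $\sigma^2\ge\sqrt K$ and $0\preceq Q\prec I$, (2) gives
$$D(Q)=D^{(1)}(Q/\sigma^2)\le\sigma^{-4}\big(\tfrac14\beta^{(1)}|Q|^2+C\sigma^{-2}|Q|^3\big).$$
By (3), this is at most $\beta_{\rm sp}J(Q)$ once $C\sigma^{-2}\le\beta^{(1)}/(6\sqrt K)$. ∎

### 3.3. The likelihood ratio of the full data

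Let $\Lambda=d\mathbb P/d\mathbb P_0$. For $s\ge0$ and Haar distributed $U$, put $Y_s=\sqrt s\,UX^\top+\xi$ and $\mathcal F_n(s)=n^{-1}\mathrm{KL}(\mathrm{law}(Y_s)\,\|\,\mathbb P_0)$. By the Gaussian channel formulas, $\mathcal F_n$ is convex and
$$\mathcal F_n'(s)=\tfrac1{2n}\,\mathbb E\,\big|\mathbb E[UX^\top\mid Y_s]\big|^2. \tag{4}$$

We use the following case of [3, Theorem 1.1 and Remark 1.2]. Let $\mathbf X\in\mathbb R^{\nu\times k}$ have any law with $|\mathbf X|^2\le\nu k$, and fix $A\in\mathbb R^{k^2}$. Observe $\sqrt{2t/\nu}\,(\mathbf X\otimes\mathbf X)A$ and $\mathbf X\sqrt{2h}$ in standard Gaussian noise, where $t\ge0$ and $h\succeq0$. Let $f_\nu(t,h)$ be $1/\nu$ times the log-likelihood ratio against pure noise. Suppose that, as $\nu\to\infty$:

1. $\mathbb Ef_\nu(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$;
2. $\mathbb E\sup|f_\nu-\mathbb Ef_\nu|^2\to0$, where the supremum is over any compact set of $(t,h)$.

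Then, locally uniformly in $t$,
$$\mathbb Ef_\nu(t,0)\to\sup_{h''\succeq0}\,\inf_{h'\succeq0}\big\{\psi(h')-\langle h',h''\rangle+t\langle AA^\top,h''\otimes h''\rangle\big\}. \tag{5}$$

**Theorem 2.** *For every $s\ge0$,*
$$\mathcal F_n(s)\to\mathcal F(s):=\sup_{0\preceq Q\prec I}\{D(sQ)-\beta J(Q)\}.$$
*Moreover, $n^{-1}\log\Lambda\to\mathcal F(1)$ in $\mathbb P$-probability.*

*Proof.* Take $\nu=n+p$, $k=2K$, the block diagonal matrix $\mathbf X=\operatorname{diag}(\sqrt p\,U,\,X/b)$, and $A=\sum_{a\le K}e_a\otimes e_{K+a}$. The first observation consists of $Y_s$, with $s=2tp/(\nu b^2)$, together with independent noise.

At $t=0$ the two blocks decouple. If $\sqrt p\,U$ were a standard Gaussian matrix $G$, its divergence per row in the channel with parameter $R$ would be $\psi_0(R)=\frac12(\operatorname{tr}R-\log\det(I+R))$. The polar decomposition couples the two matrices with $\mathbb E|G-\sqrt p\,U|^2=O(1)$. For inputs in dimension $O(p)$ with second moments $O(p)$, the output entropy of a standard Gaussian channel is $O(\sqrt p)$-Lipschitz in the Wasserstein distance $W_2$ [28]. So the Haar block has the same limit per row. The first hypothesis therefore holds with
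$$\psi(h)=\frac{\beta\,\psi_0(2h_{11})+D(2h_{22}/b^2)}{1+\beta},$$
which is $C^1$ by Lemma 3.

We turn to the second hypothesis. Given $\mathbf X$, the function $f_\nu$ is $O(\nu^{-1/2})$-Lipschitz in the noise, so its conditional variance is $O(1/\nu)$. By rotation invariance, its conditional mean does not depend on $U$. That mean changes by $O(1/\nu)$ when one $\theta_i$ is changed. Chains started at different points can be coupled in bounded expected time, so the Doob martingale of the mean has increments $O(1/\nu)$. Hence $\operatorname{Var}f_\nu=O(1/\nu)$.

On compact sets, $f_\nu$ is Lipschitz in $(\sqrt t,\sqrt h)$ with constant $C(1+\nu^{-1/2}\|\xi\|+\nu^{-1/2}|\xi'|)$, where $\xi'$ is the $\nu\times2K$ noise matrix. This constant is bounded in $L^2$, so a finite net gives the uniform statement.

Only the diagonal blocks of $h'$ and $h''$ matter in (5). Substitute
$$h'_{11}=\tfrac12R_1,\qquad h'_{22}=\tfrac{b^2}2R_2,\qquad h''_{11}=\tfrac{\beta}{1+\beta}Q_1,\qquad h''_{22}=\tfrac1{(1+\beta)b^2}Q_2.$$
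We obtain
$$\lim_n\mathcal F_n(s)=\sup_{Q_1,Q_2\succeq0}\ \inf_{R_1,R_2\succeq0}\Big\{\beta\big[\psi_0(R_1)-\tfrac12\langle R_1,Q_1\rangle\big]+\big[D(R_2)+\tfrac12\langle Q_2,sQ_1-R_2\rangle\big]\Big\}.$$
If $Q_1\prec I$, the first bracket is minimized at $R_1=(I-Q_1)^{-1}-I$, with value $-J(Q_1)$. Otherwise its infimum is $-\infty$. The infimum of the second bracket is at most $D(sQ_1)$, and by convexity equality holds for $Q_2=2\nabla D(sQ_1)$. This proves the formula. The last assertion follows from the variance bound. ∎

## 4. FAILURE OF RECOVERY BEYOND THE THRESHOLD

Let $(U',X')$ be an independent copy of $(U,X)$, with $U$ Haar distributed. Put
$$R=U^\top U',\qquad \zeta=\langle UX^\top,U'X'^\top\rangle=\sum_iX_i^\top RX_i'.$$
We first bound the part of the second moment of $\Lambda$ that comes from small overlaps.

**Lemma 4.** *If $\beta>\beta_{\rm sp}$, there is $\epsilon>0$ such that $\mathbb E\big[e^{|\zeta|}\mathbf 1_{|R|\le\epsilon}\big]=O(1)$ and $\Pr(|R|>\epsilon)\le Ce^{-cn}$.*

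*Proof.* Fix $R$ and consider $t\mapsto\log\mathbb E[e^{t\zeta}\mid R]$. This function and its derivative vanish at $0$. Its second derivative at $0$ is
$$\sum_{|h|<n}(n-|h|)\langle R,C_hRC_h\rangle\le n\beta_{\rm sp}|R|^2,$$
since every term is nonnegative. By Lemma 1 for two copies, its third derivative is everywhere bounded by $Cn|R|^3$. Hence
$$\mathbb E[e^{\pm\zeta}\mid R]\le\exp\big(\tfrac n2(\beta_{\rm sp}+C|R|)|R|^2\big).$$
The matrix $R$ is a $K\times K$ corner of a Haar orthogonal matrix. Its density on $\{\|R\|<1\}$ is proportional to $\det(I-R^\top R)^{(p-2K-1)/2}$ [8, Chapter 7], and so is at most $Cp^{K^2/2}e^{-(p-2K-1)|R|^2/2}$. Choose $\epsilon$ with $\beta_{\rm sp}+C\epsilon<\beta$ and integrate. ∎

*Proof of Theorem 1(d).* In a Gaussian additive model, the supremum of $(\mathbb E_{\mathbb P}f)^2/\mathbb E_{\mathbb P_0}f^2$ over polynomials of degree at most $k$ equals $\mathbb E\sum_{j\le k}\zeta^j/j!$ [18, Theorem 2.6]. By Lemma 4, the event $|R|\le\epsilon$ contributes $O(1)$. Since $|\zeta|\le b^2n$ and $k=o(n)$, the sum is always at most $e^{o(n)}$. So the complementary event contributes $o(1)$. ∎

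*Proof of Theorem 1(c).* The idea is that the posterior itself discards the large overlaps, so that Lemma 4 suffices.

*Step 1: $\mathcal F(s_0)=0$ for some $s_0>1$.* Choose $\delta>0$ such that $\beta J(Q)\ge D(2I)$ whenever $\|Q\|\ge1-\delta$. For such $Q$ and $s\le2$, monotonicity gives $D(sQ)\le\beta J(Q)$. For $0<\|Q\|\le1-\delta$, the ratio $J(sQ)/J(Q)$ tends to $1$ uniformly as $s\downarrow1$. Thus $D(sQ)\le\beta_*J(sQ)\le\beta J(Q)$ for $s$ close to $1$.

*Step 2: the posterior overlap vanishes.* Fix $a>0$ with $1+a<s_0$. Convexity and Theorem 2 give $\mathcal F_n'(1+a)\to0$. Let $\tilde Y=\sqrt a\,UX^\top+\tilde\xi$, with fresh noise. The pair $(Y,\tilde Y)$ has a sufficient statistic distributed as $Y_{1+a}$. Draw $\tilde U$ from the posterior of $U$ given $Y$ alone. Then
$$\sqrt a\;\mathbb E|\tilde U^\top UX^\top|^2=\mathbb E\big\langle\tilde U\tilde U^\top\tilde Y,\,UX^\top\big\rangle=\mathbb E\big\langle\tilde U\tilde U^\top\tilde Y,\ \mathbb E[UX^\top\mid Y,\tilde Y]\big\rangle.$$
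We have $\mathbb E|\tilde U^\top\tilde Y|^2=O(n)$, so the right side is $o(n)$ by (4) and Cauchy–Schwarz. Since $X^\top X/n\to C_0\succ0$, it follows that $U^\top\tilde U\to0$ in probability.

*Step 3: $\mathbb P$ is contiguous to $\mathbb P_0$.* Write
$$\Lambda=\mathbb E_{U',X'}\exp\big(\langle Y,U'X'^\top\rangle-\tfrac12|X'|^2\big), \tag{6}$$
and let $\Lambda_\epsilon$ be the same integral restricted to $|U^\top U'|\le\epsilon$. The ratio $\Lambda_\epsilon/\Lambda$ is the posterior mass of that set, so it tends to $1$ in probability by Step 2. Integrating over $\xi$ gives $\mathbb E\Lambda_\epsilon=\mathbb E[e^\zeta\mathbf 1_{|R|\le\epsilon}]$. This is bounded by Lemma 4, because $\beta>\beta_*\ge\beta_{\rm sp}$. Thus $\Lambda$ is tight under $\mathbb P$, which gives the claim.

*Step 4: $\mathbb P_0$ is contiguous to $\mathbb P$.* We use Gaussian convexity as in [26]. By (6), $\log\Lambda$ is a convex function of $Y$. Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality [9] implies that $G(t)=\Phi^{-1}(\mathbb P_0(\log\Lambda\le t))$ is concave.

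By Step 3 there is $L\ge1$ with $\mathbb P(\Lambda\le L)\ge3/4$ for all large $n$. Also $\mathbb P(\Lambda\le1/2)\le1/2$. Therefore $\mathbb P_0(\Lambda>1/2)\ge1/(4L)$. At $t_0=-\log2$ this gives $G(t_0)\le g_0:=\Phi^{-1}(1-1/(4L))$. By Markov's inequality there is $t_1>0$, independent of $n$, with $G(t_1)\ge g_0+1$. Concavity yields
$$G(t)\le g_0-\frac{t_0-t}{t_1-t_0}\qquad\text{for }t<t_0.$$
Hence $1/\Lambda$ is tight under $\mathbb P_0$. ∎

## 5. FINDING ONE INFORMATIVE DIRECTION

We now construct the estimators. Put
$$r=\lfloor\tfrac12\log\log n\rfloor,\qquad m=\lfloor n/\log n\rfloor,\qquad n_0=n-(r+2)m.$$

**Definition 3.** A *seed* is a list of at most $r$ vectors in the unit ball of $\mathbb R^p$, computed from the first $n_0$ samples, that w.h.p. contains a vector $v$ with $|U^\top v|\ge1/r$.

Since $p/n_0\to\beta$, in this section we write $n$ for $n_0$. Both constructions try a fixed countable family of candidates in turn and keep the first $r$ vectors produced. Every fixed candidate is eventually included, so no knowledge of the model is needed.

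### 5.1. Construction when $\beta<\beta_*$

A candidate is a finite Markov chain with a uniform initial law, rational transition probabilities, and a rational output vector in some $\mathbb R^k$ attached to each state. For each candidate, we treat the rows of $X$ as its outputs and $U$ as a Haar $p\times k$ matrix. We draw $U'$ from the resulting posterior and list its columns.

**Theorem 3.** *If $\beta<\beta_*$, this list is a seed.*

*Proof.* The procedure is rotation equivariant, so we may take $U$ Haar distributed. Put $f=\mathcal F(1)$, which is positive since $\beta<\beta_*$. By Theorem 2, $\log\Lambda\ge3nf/4$ w.h.p.

Fix $\epsilon\in(0,1)$ and partition $N$ into finitely many small cells of positive measure. Replace $F$ by a rational function that is constant on cells and within $\epsilon$ of $F$. Replace the transition density by one that is constant on products of cells, is within a factor $e^{\epsilon}$ of the original, and has rational cell-to-cell probabilities. This defines a candidate. Let $\mathbb P'$ be its data law, $\Lambda'=d\mathbb P'/d\mathbb P_0$, and $b'$ a bound on its outputs.

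The chain rule for the joint law of states and data gives $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le2\epsilon n+O(1)$. The negative part of $\log(\Lambda/\Lambda')$ has $\mathbb P$-mean at most $1$. By Markov's inequality, $\Lambda'\ge e^{nf/2}$ with probability at least $1-8\epsilon/f-o(1)$.

Write $\Lambda'$ as in (6) and put $c=f/(4bb')$. The part of the integral where $\|U^\top U'\|\le c$ has expectation at most $e^{nbb'c}=e^{nf/4}$, so it is at most $e^{nf/3}$ w.h.p. Therefore the posterior draw satisfies $\|U^\top U'\|>c$ with probability at least $1-8\epsilon/f-o(1)$. For large $n$, one of its columns then has $|U^\top v|\ge1/r$. Since $\epsilon$ is arbitrary, the list is a seed. ∎

### 5.2. Polynomial-time construction when $\beta<\beta_{\rm sp}$

Apply to the time index of $Y$ the orthogonal sine transform, with entries $\sqrt{2/(n+1)}\,\sin(i\omega_l)$ and frequencies $\omega_l=\pi l/(n+1)$. Divide $[0,\pi]$ into $q$ equal bands. The transformed columns in band $j$ form a matrix
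$$Y^{(j)}=UX^{(j)}+\xi^{(j)}\in\mathbb R^{p\times n_j},$$
and the noise is still white.

A candidate is a tuple $(k,q,A_0,\dots,A_q)$, where the $A_j$ are rational symmetric $k\times k$ matrices. Candidates are ordered by description length. Each defines a symmetric operator $\mathcal H(Y)$ through the quadratic form
$$\frac2{\sqrt p}\sum_{j=1}^q\langle V,Y^{(j)}Z_j\rangle-\operatorname{tr}(VA_0V^\top)-\sum_{j=1}^q\operatorname{tr}(Z_jA_jZ_j^\top), \tag{7}$$
where $V\in\mathbb R^{p\times k}$ and $Z_j\in\mathbb R^{n_j\times k}$. We compute a unit vector $(V,Z_1,\dots,Z_q)$ that maximizes (7) to within $1/r$, and list the columns of $V$. This takes polynomial time.

We use [2, Corollary 2.3] together with Lehner's formula ([20]; [2, (1.6)]). Let $\mathcal H$ be a symmetric Gaussian matrix of size $O(n)$ and put $\mathcal W=\mathcal H-\mathbb E\mathcal H$. Suppose that $\|\mathbb E\mathcal W^2\|=O(1)$ and that the covariance matrix of the entries has norm $O(1/n)$. Then
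$$\lambda_{\max}(\mathcal H)-\inf_{M\succ0}\lambda_{\max}\big(\mathbb E\mathcal H+M^{-1}+\mathbb E[\mathcal WM\mathcal W]\big)\to0\quad\text{in probability}. \tag{8}$$
Conditionally on $U$ and $X$, this applies to (7), since each noise variable occupies $2k$ entries. The function of $M$ in (8) is convex. So $M$ may be taken real, and invariant under any compact group of symmetries of the law of $\mathcal H$.

**Theorem 4.** *Under Assumption 3, if $\beta<\beta_{\rm sp}$, this list is a seed.*

*Proof. Step 1: choice of the candidate.* Let $S(\omega)=\sum_hC_h\cos(h\omega)$. Expanding $F$ in eigenfunctions of $P$ shows that $S(\omega)\succeq cC_0$. Let $S_j$ be the average of $S$ over band $j$, and put $\alpha=1/(\beta q)$. Then $n_j/p\to\alpha$ and
$$p^{-1}X^{(j)}X^{(j)\top}\to\alpha S_j\quad\text{in probability}. \tag{9}$$
To see this, note that the sine transform diagonalizes the adjacency matrix of a path, with eigenvalues $2\cos\omega_l$. A polynomial in that matrix is banded, and Toeplitz away from its corners. So the ergodic theorem gives the analogue of (9) with the indicator of the band replaced by any polynomial in $\cos\omega$. Approximating the indicator from above and below gives (9).

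By Parseval's identity, $\alpha\sum_jS_jQ_*S_j\to(\beta_{\rm sp}/\beta)Q_*$ as $q\to\infty$. Since $Q_*\succ0$, we can fix $q$ and $s\in(0,1)$ with $s\alpha\sum_jS_jQ_*S_j\succ Q_*$. Ignoring rationality until Step 4, take $k=K$ and
$$A_0=I+\alpha\sum_jS_j,\qquad A_j=I+S_j^{-1}.$$

*Step 2: the noise edge is negative.* Call a tuple of positive definite matrices $(G,G_1,\dots,G_q)$ *admissible* if
$$G^{-1}+\alpha\sum_jG_j\prec A_0,\qquad G_j^{-1}+G\prec A_j\quad(1\le j\le q). \tag{10}$$
Take $G=I-tQ_*$ and $G_j=(S_j^{-1}+stQ_*)^{-1}$. The left sides of (10) minus the right sides are then
$$t\Big(Q_*-s\alpha\sum_jS_jQ_*S_j\Big)+O(t^2)\qquad\text{and}\qquad-(1-s)tQ_*.$$
So this tuple is admissible for a small fixed $t>0$. In (8), let $M$ act on the rows of $V$ by $G$ and on the rows of $Z_j$ by $G_j$. For pure noise, the matrix in (8) is then block diagonal, and its blocks converge to the two differences above. Hence there is $c_0>0$ with
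$$\lambda_{\max}(\mathcal H(\xi))\le-c_0\quad\text{w.h.p.} \tag{11}$$

We record a consequence of admissibility. Define
$$\Psi(G)=\Big(A_0-\alpha\sum_j(A_j-G)^{-1}\Big)^{-1}.$$
For any admissible tuple, $(A_j-G)^{-1}\preceq G_j$. It follows that $\Psi$ is well defined, positive and monotone on $\{0\preceq G'\preceq G\}$, and that $\Psi(G)\preceq G$. The iterates of $\Psi$ started at $0$ therefore increase to a fixed point $G_\infty\succ0$, and $G_\infty\preceq G$ for every admissible tuple. In particular,
$$E:=I-G_\infty\succeq tQ_*\succ0.$$

*Step 3: with the signal present, $\lambda_{\max}(\mathcal H(Y))\ge-o(1)$ in probability.* It suffices to consider deterministic $X$ satisfying (9). Rotate the rows, and the columns within each band, so that $UX^{(j)}/\sqrt p$ vanishes outside its upper left $K\times K$ corner. We may arrange that this corner converges to $(\alpha S_j)^{1/2}$.

Suppose that the infimum in (8) is below $-\epsilon$ for infinitely many $n$. The law of $\mathcal H$ is invariant under $O(p-K)\times\prod_jO(n_j-K)$. So we may take $M$ block diagonal, with one block for the first $K$ rows of $V,Z_1,\dots,Z_q$, and with matrices $G,G_j\succ0$ acting on the remaining rows. Discard the contributions of the first block to $M^{-1}$ and $\mathbb E[\mathcal WM\mathcal W]$, which are positive semidefinite. What remains of $\mathbb E[\mathcal WM\mathcal W]$ acts by $\sum_j\frac{n_j-K}pG_j$ on every row of $V$, and by $\frac{p-K}pG$ on every row of each $Z_j$.

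Restricting to the rows after the first $K$ shows that $G$ and the $G_j$ are bounded. For large $n$, the margin $\epsilon$ therefore lets us replace all coefficients by their limits. Those rows then give (10). The first $K$ rows give
$$2\sum_j\big\langle v,(\alpha S_j)^{1/2}z_j\big\rangle<\operatorname{tr}\Big(v\big(A_0-\alpha\textstyle\sum_jG_j\big)v^\top\Big)+\displaystyle\sum_j\operatorname{tr}\big(z_j(A_j-G)z_j^\top\big)$$
for all $K\times K$ matrices $v\neq0$ and $z_j$. The right side can only increase if we replace $G$ by $G_\infty$ and $G_j$ by $(A_j-G_\infty)^{-1}=(S_j^{-1}+E)^{-1}$. Doing so and optimizing over the $z_j$ gives
$$\alpha\sum_j\operatorname{tr}\big(v^\top S_j\,v\,(S_j^{-1}+E)^{-1}\big)<\operatorname{tr}(vG_\infty^{-1}v^\top). \tag{12}$$
On the other hand, the fixed point equation gives
$$\alpha\sum_jS_jE(S_j^{-1}+E)^{-1}=\alpha\sum_j\big(S_j-(S_j^{-1}+E)^{-1}\big)=G_\infty^{-1}-I=EG_\infty^{-1}.$$
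So the two sides of (12) are equal at $v=E\ne0$, a contradiction.

*Step 4: the overlap.* Choose a rational candidate whose matrices are within $c_0/8$ of the $A_j$ in operator norm. By (11) and Step 3, w.h.p. the computed vector makes (7) larger by at least $c_0/2$ for $Y$ than for $\xi$. The difference between the two forms is at most $2p^{-1/2}\|X\|\,|U^\top V|\le C|U^\top V|$. Hence some column $v$ of $V$ has $|U^\top v|\ge c$. ∎

## 6. FROM ONE DIRECTION TO THE MAHALANOBIS DISTANCE

Split the samples after the first $n_0$ into $r+2$ consecutive blocks of length $m$. Let $f$ be a function chosen from the data preceding a block, and let $h\le m/2$. The average of $f(y_i,y_{i+h})$ within the block deviates from the stationary mean by a conditional mean square of at most
$$C(h+1)\,m^{-1}\,\mathbb E f^2. \tag{13}$$
Here $\mathbb Ef^2$ is computed under the stationary law with $f$ held fixed. Indeed, the conditional law of the block is at most $\kappa$ times the stationary law. Under the stationary law, the spectral gap makes correlations decay geometrically beyond lag $h$.

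We write $\Xi$ for any quantity bounded by $\exp(r^C)$. Thus $\log n$ and $\Xi^{r^C}$ are again of this form, and $\Xi=n^{o(1)}$.

### 6.1. Rescuing the weak spikes

Let $\widehat C_{l,h}$ be the average of $y_{i+h}y_i^\top$ over block $l$, minus $I_p$ when $h=0$. Start from a seed. For $l=1,\dots,r$, enlarge the current list by all the vectors $\widehat C_{l,h}v$ with $v$ in the list and $0\le h\le r$. Let $W$ be the matrix whose columns are the final list.

Let $\mu_1,\dots,\mu_{\hat K}$ be the eigenvalues of $W^\top\widehat C_{r+1,0}W$ that exceed $n^{-1/4}$, with orthonormal eigenvectors $e_a$. Let $V$ be the matrix with columns $\mu_a^{-1/2}We_a$.

**Theorem 5.** *Under Assumption 3, w.h.p. $\hat K=K$, $\|V\|\le\Xi$, and $B=V^\top U$ satisfies*
$$\|BC_0B^\top-I\|\le\Xi n^{-1/2}. \tag{14}$$

*Proof.* For fixed vectors $u,v$, the stationary mean of $u^\top\widehat C_{l,h}v$ is $u^\top UC_hU^\top v$. Apply (13) with $u$ running over an orthonormal basis of $\mathbb R^p$, and then over the columns of $U$. The list has at most $r(r+2)^r\le\Xi$ members. By Markov's inequality and a union bound, w.h.p. every step satisfies
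$$|\widehat C_{l,h}v|\le\Xi|v|,\qquad|U^\top\widehat C_{l,h}v-C_hU^\top v|\le\Xi n^{-1/2}|v|.$$
In particular $\|W\|\le\Xi$.

Choose $H$ such that $C_0,\dots,C_H$ have no common nontrivial invariant subspace. For any $a\ne0$, the vectors $C_{h_1}\cdots C_{h_j}a$ with $0\le j<K$ and $0\le h_i\le H$ span $\mathbb R^K$. This is because their span grows with the allowed length until it is invariant. By compactness, the sum of their outer products is at least $c|a|^2I$.

Take $a=U^\top v$ for a seed vector with $|a|\ge1/r$. Up to errors $\Xi n^{-1/2}$, all these vectors are rows of $W^\top U$. So the $K$-th singular value of $W^\top U$ is at least $c/r$. By (13) again, w.h.p.
$$W^\top\widehat C_{r+1,0}W=(W^\top U)C_0(W^\top U)^\top+O(\Xi n^{-1/2}).$$
The main term has rank $K$, and its nonzero eigenvalues are at least $c/r^2$. Weyl's inequality gives $\hat K=K$ and $\mu_a\ge c/r^2$. The bounds on $V$ and $B$ follow. ∎

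Theorem 5 already settles the global MD. If $\Sigma=UC_0U^\top$ is the signal covariance, then (14) gives
$$|V^\top z|^2=\big(1+O(n^{-1/2+o(1)})\big)\,z^\top\Sigma^\dagger z\qquad\text{for all }z\text{ in the signal subspace}.$$
This is compatible with the positive loss found in [13], which takes the worst case over all test vectors in $\mathbb R^p$.

### 6.2. Recovering the local covariance and the geodesic distance

On the last block put $z_i=V^\top y_i$. This is $BX_i$ plus Gaussian noise with the known covariance $V^\top V$. The estimator has three parts.

*Removing the noise.* For a polynomial $f(u,u')$ on $\mathbb R^{\hat K}\times\mathbb R^{\hat K}$, define
$$f^\flat(z,z')=\mathbb E f(z+\sqrt{-1}\,\eta,\ z'+\sqrt{-1}\,\eta'),$$
where $\eta,\eta'\sim\mathcal N(0,V^\top V)$ are independent. For $h\ge1$, let $\widehat{\mathbb E}_h[f]$ be the block average of $f^\flat(z_i,z_{i+h})$. Nonconstant holomorphic monomials of a circular complex Gaussian have mean zero. So the stationary mean of $\widehat{\mathbb E}_h[f]$ is $\mathbb Ef(BX_0,BX_h)$.

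*Estimating the local covariance.* We use the identity $\mathcal L=\tau^{-1}\log P$, as in [15]. Put $T=\lceil e^r\rceil$ and define weights $w_h$ by
$$-\frac1\tau\sum_{j=1}^T\frac{(1-t)^j}j=\sum_{h=0}^Tw_ht^h.$$
For $x$ in the grid $r^{-3}\mathbb Z^{\hat K}\cap\{|x|\le r\}$, define
$$k_x(u)=\Big(1-\frac{|x-u|^2}{4r^2}\Big)^{r^7},\qquad\hat a(x)=\widehat{\mathbb E}_1[k_x(u)].$$
Let $\widehat N$ be the set of grid points with $\hat a(x)\ge r^{-3\hat K}$. For $x\in\widehat N$, put
$$\widehat\Gamma(x)=\frac1{\hat a(x)}\sum_{h=1}^Tw_h\,\widehat{\mathbb E}_h\big[k_x(u)(u'-u)(u'-u)^\top\big].$$

*Computing the distance.* Put $\|v\|_x^2=v^\top(\widehat\Gamma(x)+r^{-1}I)^{-1}v$. Join $x,x'\in\widehat N$ when $|x-x'|\le1/r$. Give the edge the symmetrized local MD of [29],
$$\big(\tfrac12\|x-x'\|_x^2+\tfrac12\|x-x'\|_{x'}^2\big)^{1/2}.$$
Let $\hat\rho$ be the shortest path distance, as in ISOMAP. Let $\hat\iota(z)$ be a point of $\widehat N$ nearest to $V^\top z$. Let $\hat d$ be the number of eigenvalues of $\widehat\Gamma(x)$ above $1/r$, at an arbitrary $x\in\widehat N$.

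If $\hat K>r$, or if some step is undefined, we output a one-point space. With this convention, the list, the grid and the polynomials all have size $n^{o(1)}$. The whole of Section 6 therefore runs in polynomial time.

**Theorem 6.** *Under Assumption 3, this estimator recovers the geometry from any seed.*

*Proof.* Condition on the earlier blocks and on the event of Theorem 5. Then $B$ lies in a fixed compact set of invertible matrices. Hence $\phi=BF$ is an embedding, and all geometric constants of $M=\phi(N)$ are uniform. Transport $g$ and $\pi$ to $M$, and let $\Gamma$ be the local covariance (1). It is Lipschitz on $M$, its range is the tangent space, and its nonzero eigenvalues lie in $[c,C]$. For $x$ near $M$, write $\bar x$ for the nearest point of $M$.

*Step 1: stochastic error.* The polynomials used have degree at most $2r^7+2$, and the sum of the absolute values of their coefficients is at most $\Xi$. Since $\|V\|\le\Xi$, Gaussian moment bounds give $\mathbb E|f^\flat|^2\le\Xi$. The grid has at most $\Xi$ points. Since $T\le\sqrt{\log n}+1$, we have $\sum_h|w_h|\le2^{T+1}/\tau=n^{o(1)}$. By (13) and a union bound, w.h.p. $\hat a(x)$ and the numerator of $\widehat\Gamma(x)$ are, at all grid points, within $n^{-1/3}$ of
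$$a(x)=\int k_x\,d\pi\qquad\text{and}\qquad\int k_x\,\Gamma_T\,d\pi,$$
respectively. Here $\Gamma_T$ is given by the middle expression in (1), with $\mathcal L$ replaced by $\mathcal L_T=\sum_hw_hP^h$. We have used $\sum_hw_h=0$.

*Step 2: truncation error.* On an eigenfunction of $-\mathcal L$ with eigenvalue $\lambda$, the operator $\mathcal L_T-\mathcal L$ multiplies by
$$\frac1\tau\sum_{j>T}\frac{(1-e^{-\tau\lambda})^j}j\le\lambda\,(1-e^{-\tau\lambda})^T.$$
If $\tau\lambda\le r/2$, this is at most $\lambda\exp(-e^{r/2})$. Otherwise it is at most $\lambda(2\tau\lambda/r)^s$, for every $s>0$. Since $F$ is smooth, $\|\Gamma_T-\Gamma\|_{L^2(\pi)}=O(r^{-s})$ for every $s$.

*Step 3: support and local covariance.* For large $n$ we have $0\le k_x\le1$ on $M$. Moreover, for $u\in M$,
$$k_x(u)\ge\tfrac34\ \text{ if }|x-u|\le r^{-5/2},\qquad k_x(u)\le e^{-r/4}\ \text{ if }|x-u|\ge r^{-2}.$$
A grid point within $\sqrt K\,r^{-3}$ of $M$ thus has $a(x)\ge cr^{-5d/2}\gg r^{-3K}$, and belongs to $\widehat N$. A grid point farther than $r^{-2}$ from $M$ has $a(x)\le e^{-r/4}$, and does not. So every point of $M$ is within $\sqrt K\,r^{-3}$ of $\widehat N$, and every point of $\widehat N$ is within $r^{-2}$ of $M$.

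For $x\in\widehat N$, the probability measure $k_x\,d\pi/a(x)$ puts mass $O(r^{3K}e^{-r/4})$ outside the ball of radius $2r^{-2}$ about $\bar x$. Steps 1 and 2, with $s=3K+2$, give
$$\widehat\Gamma(x)=\Gamma(\bar x)+O(r^{-2})\qquad\text{uniformly on }\widehat N.$$
In particular $\hat d=d$.

*Step 4: distances.* The matrix $\widehat\Gamma(x)+r^{-1}I$ lies between $\Gamma(\bar x)+(2r)^{-1}I$ and $\Gamma(\bar x)+2r^{-1}I$. Let $\Pi_x$ be the orthogonal projection on the tangent space at $\bar x$. Then, for all $v$,
$$c|v|\le\|v\|_x\le\sqrt{2r}\,|v|,\qquad\|v\|_x\ge(1-C/r)\,|\Pi_xv|_g,\qquad\|\Pi_xv\|_x\le|\Pi_xv|_g. \tag{15}$$

For the lower bound, take an edge $(x,x')$ and project the segment between its endpoints onto $M$. Along the segment, the differential of the nearest point projection is $\Pi_x+O(1/r)$. By (15),
$$d_g(\bar x,\bar x')\le|\Pi_x(x-x')|_g+C|x-x'|/r\le(1+C/r)\,\|x-x'\|_x.$$
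The same bound holds with $\|\cdot\|_{x'}$. Summing along paths gives $d_g(\bar x,\bar x')\le(1+C/r)\,\hat\rho(x,x')$ for all $x,x'\in\widehat N$.

For the upper bound, cut a minimizing geodesic from $\bar x$ to $\bar x'$ into $O(r^{3/2})$ pieces of length at most $r^{-3/2}$. Replace its endpoints by $x$ and $x'$, and each interior division point by a point of $\widehat N$ within $\sqrt K\,r^{-3}$. Consecutive points are joined by edges. At either endpoint of an edge, the edge vector equals a tangent vector, of $g$-length equal to the length of the piece, plus an error. The error is $O(r^{-3})$, except for the first and last edges, where it is $O(r^{-2})$. By (15),
$$\hat\rho(x,x')\le d_g(\bar x,\bar x')+C\sqrt r\,\big(r^{3/2}\,r^{-3}+r^{-2}\big)\le d_g(\bar x,\bar x')+C/r.$$

Thus the map $x\mapsto\bar x$ distorts distances by at most $C/r$, and its image is $O(r^{-3})$-dense in $M$. This gives the Gromov–Hausdorff bound. Finally, $V^\top UF(\theta)=\phi(\theta)$, so $\hat\iota(UF(\theta))$ is within $\sqrt K\,r^{-3}$ of $\phi(\theta)$. This gives the uniform bound in Definition 1. ∎

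*Proof of Theorem 1(a) and (b).* Combine Theorem 6 with Theorem 3 for (a), and with Theorem 4 for (b). ∎

## 7. CONCLUSIONS

We determined the exact value of $p/n$ at which the Mahalanobis geometry of a generically observed reversible diffusion stops being recoverable. Below it, fixed noise, unknown neighbors, unknown dimension, inconsistent eigenvectors and subcritical spikes do not prevent consistency. Above it, the data cannot be reliably distinguished from noise. At high noise levels the threshold is $\|\sum_hC_h\otimes C_h\|$, and it is attained in polynomial time.

Several questions remain. Our tuning parameters were chosen to make the proof short and the estimator free of unknown constants. We do not claim that the rate $1/\log\log n$ is optimal, or that the estimator is practical as stated. When $\beta_{\rm sp}<\beta<\beta_*$, Theorem 1(d) is evidence of computational hardness, but it is not a proof for all efficient algorithms. We have not treated the critical value $\beta=\beta_*$, non-reversible drifts, colored noise or growing $K$. The recovery statements also leave out highly symmetric embeddings, such as the round sphere, for which Assumption 3 fails.

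## REFERENCES

[1] J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.

[2] A. S. Bandeira, G. Cipolloni, D. Schröder and R. van Handel. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

[3] H.-B. Chen, J.-C. Mourrat and J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue* 5, 2022. arXiv:2104.05360.

[4] R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[5] V. Conde Mendes, L. Bardone, C. Koller, J. Medina Moreira, V. Erba, E. Troiani and L. Zdeborová. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.

[6] X. Ding and H.-T. Wu. Impact of signal-to-noise ratio and bandwidth on graph Laplacian spectrum from high-dimensional noisy point cloud. *IEEE Trans. Inform. Theory* 69, 2023.

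[7] H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

[8] M. L. Eaton. *Group Invariance Applications in Statistics*. Institute of Mathematical Statistics, 1989.

[9] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.* 53, 1983.

[10] A. El Alaoui, F. Krzakala and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48, 2020.

[11] C. Fefferman, S. Ivanov, M. Lassas and H. Narayanan. Fitting a manifold to data in the presence of large noise. arXiv:2312.10598.

[12] E. Gassiat, S. Le Corff and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21, 2020.

[13] M. Gavish, R. Talmon, P.-C. Su and H.-T. Wu. Optimal recovery of precision matrix for Mahalanobis distance from high dimensional noisy observations in manifold learning. arXiv:1904.09204.

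[14] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman. Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 2012.

[15] L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 1995.

[16] I. Kaddouri and M. Ndaoud. Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

[17] F. Kovačević, Y. Zhang and M. Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. arXiv:2502.01583.

[18] D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[19] C. Lam and Q. Yao. Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40, 2012.

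[20] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121, 1999.

[21] Z. Lyu and M. Yuan. Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.

[22] J. Malik, C. Shen, H.-T. Wu and N. Wu. Connecting dots: from local covariance to empirical intrinsic geometry and locally linear embedding. *Pure Appl. Anal.* 1, 2019.

[23] J. McErlean and H.-T. Wu. Functional estimation of manifold-valued diffusion processes. arXiv:2603.20945.

[24] L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

[25] R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52, 2024.

[26] G. Paouris and P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.* 46, 2018.

[27] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17, 2007.

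[28] Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* 62, 2016.

[29] A. Singer and R. R. Coifman. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.* 25, 2008.

[30] R. Talmon and R. R. Coifman. Empirical intrinsic geometry for nonlinear modeling and time series filtering. *Proc. Natl. Acad. Sci. USA* 110, 2013.

[31] J. B. Tenenbaum, V. de Silva and J. C. Langford. A global geometric framework for nonlinear dimensionality reduction. *Science* 290, 2000.

[32] X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
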